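\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bx{{\mathbf x}}
\def\bz{{\mathbf z}}
\def\bv{{\mathbf v}}
\def\bg{{\mathbf g}}
\def\bs{{\mathbf s}}
\def\be{{\mathbf e}}
\def\bu{{\mathbf u}}
\def\Col{\textsc{Collect}}

\begin{document}

\title{Subquadratic Randomized Averaging on Oblivious Time-Varying Directed Graphs with Known Out-Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $n$ nodes on an arbitrary $B$-strongly-connected sequence of directed graphs can compute their average to accuracy $\varepsilon$, with probability $1-\varepsilon$, in $O(Bn^{19/10}\log^2(nB/\varepsilon))$ steps. Each broadcast has $O(\log(nB/\varepsilon))$ bits per coordinate. By comparison, push-sum can take exponential time, and flooding the inputs one by one takes quadratic time. Our protocol is synchronous and randomized and uses polynomial memory. It requires that each node learn its out-degree, and that the graph sequence be oblivious, that is, independent of the random bits. Knowledge of $B$, and of $n$ up to a constant factor, is needed only in order to stop. As a consequence, for smooth strongly convex functions with bounded gradient noise and known problem constants, a network of unknown size attains the centralized mean-square rate $O(1/(nt))$ after a transient of $\widetilde O(\kappa Bn^{19/10})$ steps, where $\kappa$ is the condition number.
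\end{abstract}

\section{Introduction}

We study how long a network of $n$ nodes needs in order to average $n$ vectors, one held by each node, when its links are directed and change at every step. Many distributed methods for minimizing a sum of functions rest on this operation, and their dependence on the size of the network is inherited from it.

Nedi\'c and Olshevsky \cite{NO} proved an $O((\ln t)/t)$ rate in this setting for stochastic gradient-push, a method built on the push-sum protocol \cite{KDG}. Each node broadcasts one vector and one scalar per step, and knows nothing about the network except its own out-degree. The constants in the rate are exponential in $n$. The authors trace this to the averaging step, and ask whether averaging on arbitrary time-varying directed graphs can be done in polynomial time. They also ask for an $O(1/t)$ rate on networks of unknown size, and for guarantees that account for transmitted bits.

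The first question depends on how much a message may carry. If messages may contain a node's entire history, then fewer than $2n$ steps suffice when every graph is strongly connected, even for deterministic anonymous nodes \cite{Vig,DV}. Those messages have size polynomial in $n$. If a message holds only a few numbers of logarithmic length, randomized nodes can draw labels and flood the $n$ inputs one after another. This takes $O(n^2)$ steps, by an argument of \cite{KLO} that applies equally to directed graphs, and network coding saves a logarithmic factor \cite{HK}. These methods deliver every input to every node. Push-sum combines inputs on the way, but directed links can trap its mass for an exponentially long time.

Our main result is that inputs can be combined quickly on every such graph sequence. We give a randomized protocol with messages of logarithmic length that runs in $\widetilde O(Bn^{19/10})$ steps, where $B$ is the length of the connectivity window. As in \cite{NO}, the nodes are synchronous and know their out-degrees, and the graph sequence is arbitrary but fixed in advance. Unlike push-sum, the protocol uses polynomial memory. To our knowledge, this is the first bound of the form $n^{2-c}$, $c>0$, for high-accuracy averaging with short messages on time-varying directed graphs. Our second result applies it to smooth strongly convex functions with bounded noise. Without knowing $n$ or $B$, the nodes match the centralized $O(1/(nt))$ rate after a transient that is subquadratic in $n$.

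The main new idea is to stop the graph sequence, in effect, at a random instant. We show that for most instants, the later communication tells every receiver enough to compute the outcome of running push-sum \emph{for infinitely long} inside a small set of nodes in the graph of that instant. This holds even though that graph may never appear again, and even though senders receive no acknowledgments. A small trap can then be emptied in one operation.

Our work is related to several lines of research. On undirected sequences, quadratic bounds are given in \cite{NOOT} and, for deterministic exact computation with short messages, in \cite{CDM}. Faster algorithms are available when a spanning subgraph of small diameter persists for several steps \cite{Hou}. Sketches based on minima tolerate directed links, but their cost grows like $\varepsilon^{-2}$ \cite{MS,CL}. Lower bounds are known for aggregation in fixed directed networks \cite{KO}, and for forwarding unmodified inputs against an adaptive adversary \cite{Dutta}. In optimization over directed graphs, geometric rates were obtained in \cite{NOS}, and an asymptotically network-independent $O(1/t)$ rate, under delays and message losses, in \cite{SOP}. Both have constants exponential in $n$. Recent work bounds the transient of gradient tracking in terms of the mixing rate of the weights \cite{Alg}, and shows that stochastic push-pull can lose the factor $1/n$ on time-varying directed graphs \cite{WHAY}.

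We borrow several devices. Random walks to randomly chosen centers are used for dissemination on undirected dynamic graphs in \cite{AKKMP}. Our rule for spreading mass is that of the divisible sandpile \cite{LP}. A random threshold that makes disagreement unlikely appears in the randomized coordinated attack protocol of \cite{VL}. The estimate of the network size follows \cite{FM}, and the growing batches follow \cite{FS}.

Section~\ref{sec:results} gives the model, the protocol and the two theorems. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs, and Section~\ref{sec:concl} lists some remaining questions.

\noindent{\bf Notation}: Vectors in $\R^d$ are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm. The constant $C$ and the constants in $O(\cdot)$ are absolute, and $\widetilde O$ hides logarithmic factors. We write $\lfloor y\rfloor_\gamma$ for $y$ rounded toward zero to a multiple of $\gamma$, coordinatewise for vectors. We use the following Chernoff bounds. If $X$ is a sum of independent variables with values in $[0,c]$, and $m\le \E X\le m'$, then
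\begin{equation}\label{eq:chernoff}
\Pr(X\le m/2)\le e^{-m/(8c)},\qquad \Pr(X\ge 2m')\le e^{-m'/(3c)}.
\end{equation}

\section{Problem, Algorithm and Main Results}\label{sec:results}

Node $i\in\{1,\ldots,n\}$ holds a vector $\bx_i\in[-1,1]^d$. At step $t$, each node broadcasts one message, which reaches its out-neighbors in a directed graph $G(t)$. By the end of the step, the node learns how many out-neighbors it had, but not who they were. The nodes share a clock, have private random bits, and have no identifiers.

\begin{assumption}\label{as:graph}$~$\\
(a) The sequence is $B$-strongly-connected: for each $k\ge0$, the union of $G(kB),\ldots,G((k+1)B-1)$ is strongly connected.\\
(b) The sequence is oblivious: it may be chosen with knowledge of the protocol, but it is fixed before any random choice is made.
\end{assumption}

We first suppose that the nodes know $B$, an accuracy $\varepsilon\in(0,1/4]$, and a bound $N\ge n$. Increasing $N$ by a factor of at most $2^{10}$, we take $N=\ell^{10}$, where $\ell\ge2$ is a power of two. Set
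\begin{align}
&\Lambda=\lceil\log_2(NB/\varepsilon)\rceil, && \eta=2^{-\Lambda}, && \gamma=\eta^4,\notag\\
&R=6\Lambda\ell^3, && W=4NR\ell^4=24\Lambda\ell^{17}, && q=8\ell^7,\label{eq:par}\\
&p=64\Lambda^2/\ell, && K=\lceil \ell/(4\Lambda)\rceil.\notag
\end{align}
Note that $N\eta\le\varepsilon$. Each node draws a \emph{label} of $4\Lambda$ random bits and attaches it to all its messages. We describe the protocol for distinct labels. If a coincidence makes an instruction impossible or a message too long, the node falls silent and outputs zero.

\medskip\noindent{\bf Slots and flooding.}
A \emph{slot} consists of $2B$ consecutive steps, during which each node repeats one message. For $u\ne j$, let $m_{uj}$ be the number of steps of the slot in which $(u,j)$ is an edge. These multiplicities define a strongly connected multigraph. This is our only use of Assumption~\ref{as:graph}(a), so $B$ may be replaced by any larger integer, and the protocol may start at any time. After the slot, node $j$ knows $m_{uj}$ for each label $u$ that it heard, and it knows its out-degree $d_j=\sum_i m_{ji}\le 2NB$.

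In a \emph{flood}, every node repeats the smallest item it has seen, for $N$ slots. At the end, all nodes know the smallest item offered. In $\Col(k)$, each node starts with a set of items, ordered by a label that each item contains. The nodes run $k+1$ floods, in each of which a node offers its smallest item not yet announced. Afterwards, either all nodes know the union of the sets, or all know that it has more than $k$ elements. We call the latter outcome an \emph{overflow}.

\medskip\noindent{\bf Tokens.}
A \emph{token} $a$ is started by one node and is named by that node's label. It has a fixed value $\bv_a\in\R^d$, a set $U_a$ of \emph{members}, and a \emph{weight} $w_a(i)\ge0$ at each node $i$. The share of node $i$ is $w_a(i)\bv_a$. Initially, the starting node is the only member and has weight $1$, and the other weights are zero. A node knows its own weights and memberships, and the value of each token of which it has positive weight. We will maintain the properties
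\begin{equation}\label{eq:inv}
\sum_i w_a(i)\le1,\qquad w_a(u)\ge 1/\ell\ \text{ for } u\in U_a,\qquad |\{a: i\in U_a\}|\le 2\ell\ \text{ for all } i.
\end{equation}
In particular, $|U_a|\le\ell$. Tokens are used only when $n>\ell$.

Let $H$ be the multigraph of a slot. Consider the random walk on $H$ that moves from $u$ to $j$ with probability $m_{uj}/d_u$. For $u\in U_a$ and $i\notin U_a$, let $\pi_a(u,i)$ be the probability that $i$ is the first non-member visited by the walk from $u$. Since $H$ is strongly connected and $|U_a|<n$, we have $\sum_{i\notin U_a}\pi_a(u,i)=1$. Our basic update is the simultaneous assignment
\begin{equation}\label{eq:sweep}
\begin{aligned}
w_a(i)&\leftarrow w_a(i)+\Big\lfloor\sum_{u\in U_a}\big(w_a(u)-1/\ell\big)\,\pi_a(u,i)\Big\rfloor_\gamma &&\text{for } i\notin U_a,\\
w_a(u)&\leftarrow 1/\ell &&\text{for } u\in U_a.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Sweeps.}
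A \emph{sweep} attempts the update \eqref{eq:sweep} for all tokens at once.
\begin{enumerate}
\item Each node draws a uniform element of $\{1,\ldots,W\}$. One flood announces the element $\theta$ drawn by the node with the smallest label. The next $W$ slots are numbered $1,\ldots,W$, and their multigraphs are $H(1),\ldots,H(W)$. The sweep uses $H=H(\theta)$, and $m_{uj}$ and $d_j$ refer to this multigraph.

\item In each of the slots $1,\ldots,\theta$, every node sends the length of its list of memberships and, if the list is nonempty, a uniformly random entry. Node $j$ has \emph{identified} $u$ if it has received the whole list of $u$ by the end of slot $\theta$. It \emph{complains} about every in-neighbor in $H$ that it has not identified. Let $I_a(j)$ be the set of its identified in-neighbors in $H$ that belong to $U_a$.

\item At the end of slot $\theta$, each $j\in U_a$ creates the following \emph{words} for token $a$:
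\[
\big(a,\,j,\,w_a(j),\,d_j,\,|I_a(j)|,\,\bv_a\big),\qquad\text{and}\qquad (a,\,u,\,j,\,m_{uj})\ \text{ for each } u\in I_a(j).
\]
In each of the slots $\theta+1,\ldots,W$, every node sends one word, chosen uniformly among the words it holds for tokens of which it is a member. Until the sweep ends, every node stores all the words that it creates or receives.

\item For $i\notin U_a$, let $A_a(i)$ be the smallest set that contains $I_a(i)$ and contains $I_a(j)$ for each of its elements $j$. Node $i$ complains about token $a$ if it lacks a word created for $a$ by a node of $A_a(i)$. It can test this by searching backward from $I_a(i)$, because the first word of a node states how many other words that node created.

\item The nodes run $\Col(q)$ on the labels of the nodes complained about. Each node so announced complains about all tokens of which it is a member. The nodes then run $\Col(q)$ on the names of the tokens complained about. The sweep \emph{succeeds for $a$} if neither call overflows and $a$ is not announced. The update \eqref{eq:sweep} is applied to exactly these tokens.
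\end{enumerate}
Call a node \emph{full} if it has $2\ell$ memberships. After a sweep, each node $i$ goes through the tokens $a$ with $i\notin U_a$ and $w_a(i)>1/\ell$, in order of name, and joins each one unless it is full. This rule and \eqref{eq:sweep} both preserve \eqref{eq:inv}.

\medskip\noindent{\bf Stages.}
A \emph{stage} replaces the vector held by each node with a new one, which is accumulated starting from zero. It consists of $\Lambda$ \emph{generations} of $4\ell$ sweeps each. In the first generation, every node starts a token whose value is its old vector, even if that vector is zero. At the end of a generation, node $i$ disposes of each share $w_a(i)\bv_a$ as follows.
\begin{itemize}
\item If $w_a(i)\le1/\ell$, it adds the share to its new vector.
\item If it has any shares with $w_a(i)>1/\ell$, it starts one token in the next generation, whose value is their sum. After the last generation, such shares are discarded.
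\end{itemize}
The old tokens and memberships are then erased. The value of a token is rounded by $\lfloor\cdot\rfloor_\gamma$ when the token is started.

\medskip\noindent{\bf The protocol.}
The nodes first run $\Col(2pN)$ on the labeled inputs $\lfloor\bx_i\rfloor_\gamma$. If there is no overflow, they output the sum. Otherwise $N\ge n>2pN=128\Lambda^2\ell^9$, so that
\begin{equation}\label{eq:large}
n>\ell>128\Lambda^2,\qquad p<1/2,\qquad K\Lambda\le\ell/2 .
\end{equation}
In this case, each node independently becomes a \emph{center} with probability $p$. Starting from the inputs, the nodes run $K$ stages. After each stage, every center adds its vector to a private account and resets the vector to zero. Finally, the nodes run $\Col(2pN)$ on the labeled accounts of the centers, rounded by $\lfloor\cdot\rfloor_\gamma$, and output their sum.

\medskip
To see the reason for this design, note that a flood costs $N$ slots. It therefore suffices to move the whole sum to about $N/\ell$ centers. Push-sum need not do this quickly. Suppose that $k$ nodes form a path, that each of them also sends to the first, and that only the last has an edge to the rest of the network. Mass then stays on the path for a time exponential in $k$, while for $k$ much smaller than $1/p$ the path is unlikely to contain a center.

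The update \eqref{eq:sweep} is the limit of pushing the excess weight of the members along $H$ forever, so it takes no account of how slowly the weight would leave. A node must keep weight $1/\ell$ in order to become a member. This keeps member sets small, and small sets have short descriptions. A stage breaks every vector into small shares, of which random centers receive a fraction of order $p$.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{as:graph} holds, and that the nodes know $B$, $N\ge n$ and $\varepsilon\in(0,1/4]$. The protocol stops within
\[
O\!\left(B\,N^{19/10}\log^2(NB/\varepsilon)\right)
\]
steps and uses messages of $O(d\log(NB/\varepsilon))$ bits. Its memory and its computation per step are polynomial in $N$, $d$ and $\log(B/\varepsilon)$. There is an event of probability at least $1-\varepsilon$, which depends on the graph sequence and the random bits but not on the inputs, on which all nodes output the same vector $\widehat\bs$ and
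\[
\Big\|\widehat\bs-\sum_{i=1}^n\bx_i\Big\|_\infty\le\varepsilon .
\]
\end{theorem}

By appending a coordinate equal to $1$ to each input and rounding its sum, the nodes learn $n$ exactly. They therefore also learn the average to within $\varepsilon$. By rescaling, integer inputs of $O(\log N)$ bits are averaged \emph{exactly}, with probability at least $1-1/N$, in $O(BN^{19/10}\log^2(NB))$ steps.

We now remove the knowledge of $N$ and $B$, and turn to the problem of \cite{NO}:
\[
\text{minimize } F(\bz)=\frac1n\sum_{i=1}^n f_i(\bz)\quad\text{over }\bz\in\R^d .
\]
At each step, node $i$ may choose a point $\bz$ and draw one sample $\nabla f_i(\bz)+\xi$.

\begin{assumption}\label{as:fun}$~$\\
(a) Each $f_i$ is $\mu$-strongly convex with an $M$-Lipschitz gradient, and $\|\nabla f_i(0)\|\le\Gamma$. The nodes know the positive constants $\mu$, $M$ and $\Gamma$. Enlarging $M$ if necessary, $\kappa=M/\mu\ge2$.\\
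(b) The noise of each sample is generated from fresh independent randomness. At every query point it satisfies $\E\xi=0$, $\E\|\xi\|^2\le\sigma^2$, and $\|\xi\|\le\Gamma$ almost surely.
\end{assumption}

\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{as:graph} holds. There are protocols that use no knowledge of $n$ or $B$, send messages of $O(d\log(dt))$ bits at step $t\ge2$, and have the following properties.\\
(a) (Averaging.) For every $t\ge CBn^{19/10}\log^2(2Bnd)$, with probability at least $1-2(4/t)^4$, every node holds at time $t$ the exact value of $n$ and the average of the $\bx_i$ to within $(4/t)^5$ in each coordinate.\\
(b) (Optimization.) Suppose that Assumption~\ref{as:fun} also holds, and let $\bz^*$ be the minimizer of $F$. For every $t\ge C\kappa Bn^{19/10}\log^3(\kappa Bnd)$, the estimate $\bz_i(t)$ of every node satisfies
\[
\E\|\bz_i(t)-\bz^*\|^2\le\frac{16\,\sigma^2}{\mu^2nt}+\frac{14\,\Gamma^2}{\mu^2}\Big(\frac4t\Big)^4 .
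\]
\end{theorem}

For comparison, let every $f_i(\bz)$ equal $\frac\mu2\|\bz-\bz^*\|^2$, with noise variance $\sigma^2$. A central processor that averages all $nt$ samples has mean-square error $\sigma^2/(\mu^2nt)$. The leading term in Theorem~\ref{thm2}(b) is within an absolute constant of this value.

\section{Proof of Theorem~\ref{thm1}}\label{sec:proof1}

The proof has three parts. We first show that a sweep is carried out correctly and succeeds for each token with probability at least $1/2$. We then show that a stage acts on the vectors as a nearly column-stochastic matrix with small entries. Finally, we show that the centers absorb almost everything.

If the first call of \Col\ does not overflow and the labels are distinct, the output has error at most $N\gamma\le\varepsilon$. In the lemmas we therefore condition on distinct labels and assume \eqref{eq:large}.

The first lemma is the key observation. It is deterministic, and it assumes nothing about how the graphs change. It says that, for all but a few slots, every member upstream of node $i$ in that slot will later have many opportunities to pass information toward $i$.

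\begin{lemma}\label{lem:deadline}
Let $H(1),\ldots,H(W)$ be arbitrary directed multigraphs, let $U$ be a set of at most $\ell$ nodes, and let $i\notin U$. There are a set $\Theta$ of at most $\ell R$ slots and deadlines $\tau(u)\in\{0,\ldots,W\}$, for $u\in U\cup\{i\}$, with $\tau(i)=W$ and the following properties.\\
(a) If $u\in U$ and $\tau(u)\ge1$, then there are $R$ slots $s>\tau(u)$ in each of which $u$ has an edge to some $j\in U\cup\{i\}$ with $\tau(j)\ge s$.\\
(b) If $\theta\in\{1,\ldots,W\}\setminus\Theta$, and $H(\theta)$ has a path from $u$ to $i$ inside $U\cup\{i\}$, then $\tau(u)\ge\theta$.
\end{lemma}

\begin{pf}
Set $\tau(i)=W$ and scan the slots in the order $s=W,W-1,\ldots,1$. When slot $s$ is scanned, a node $u\in U$ without a deadline \emph{marks} $s$ if it has an edge in $H(s)$ to a node that had a deadline before this scan. If this is the $R$th mark of $u$, set $\tau(u)=s-1$. At the end, give the remaining nodes the deadline $0$. Let $\Theta$ be the set of marked slots. Each node makes at most $R$ marks, so $|\Theta|\le\ell R$.

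A node $j$ has a deadline before slot $s$ is scanned if and only if $\tau(j)\ge s$. The $R$ slots marked by $u$ therefore give (a). If $\theta$ is unmarked, then $H(\theta)$ has no edge from a node $u\in U$ with $\tau(u)<\theta$ to a node $j\in U\cup\{i\}$ with $\tau(j)\ge\theta$. Following the path backward from $i$ gives (b).
\end{pf}

Next we check that the nodes have the information needed for the update.

\begin{lemma}\label{lem:correct}
If a sweep succeeds for token $a$, then every node can compute its part of \eqref{eq:sweep} in polynomial time, and every node that gains weight knows $\bv_a$.
\end{lemma}

\begin{pf}
All nodes know whether the sweep succeeded, and a member needs nothing more. Let $i\notin U_a$ and write $A=A_a(i)$. No member was complained about, so for every node $j$ the set $I_a(j)$ consists of all its in-neighbors in $U_a$. Hence $A$ is exactly the set of members with a path to $i$ in $H$ inside $U_a\cup\{i\}$. It follows that $\pi_a(u,i)=0$ for $u\in U_a\setminus A$. Conditioning on the first move of the walk gives
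\[
\pi_a(u,i)=\frac{m_{ui}}{d_u}+\sum_{j\in A}\frac{m_{uj}}{d_u}\,\pi_a(j,i)\qquad\text{for }u\in A .
\]
The walk leaves $A$ almost surely. Thus the matrix $(m_{uj}/d_u)_{u,j\in A}$ has spectral radius less than one, and this system has a unique solution.

Node $i$ observed the numbers $m_{ui}$. Since it did not complain, it holds all the words created for $a$ by the nodes of $A$. These supply the other coefficients, the weights $w_a(u)$ for $u\in A$, and, if $A\neq\emptyset$, the value $\bv_a$. The system has at most $\ell$ unknowns and rational coefficients of $O(\Lambda)$ bits, so it can be solved exactly in polynomial time.
\end{pf}

\begin{lemma}\label{lem:success}
Conditionally on everything that precedes a sweep, the sweep succeeds for any given token with probability at least $1/2$.
\end{lemma}

\begin{pf}
Under the conditioning, the member sets are fixed. By Assumption~\ref{as:graph}(b), so are $H(1),\ldots,H(W)$, while $\theta$ is uniform. We use repeatedly that $\eta\le1/N=\ell^{-10}$ and
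\[
\Big(1-\frac1{2\ell^3}\Big)^{R}\le e^{-3\Lambda}\le\eta^3 .
\]

\emph{Complaints about nodes.} Fix a node $u$. For each other node $j$, exclude the first $R$ slots in which $(u,j)$ is an edge, or all such slots if there are fewer. At most $NR$ slots are excluded. If $\theta$ is not among them, every out-neighbor of $u$ in $H(\theta)$ has already heard from $u$ in $R$ slots. The list of $u$ has at most $2\ell$ entries, and a given out-neighbor misses a given entry with probability at most $(1-1/(2\ell))^R\le\eta^3$. Therefore
\begin{equation}\label{eq:node}
\Pr(u\text{ is complained about})\le\frac{NR}{W}+2N\ell\eta^3\le\frac1{2\ell^4}.
\end{equation}

\emph{Missing words.} Fix a token $a$ and a node $i\notin U_a$. Apply Lemma~\ref{lem:deadline} with $U=U_a$. Condition on a value $\theta\notin\Theta$ and on everything up to the end of slot $\theta$, so that the words are fixed. Each member creates at most $\ell$ words for a token, so a token has at most $\ell^2$ words. By \eqref{eq:inv}, a node always chooses among at most $2\ell^3$ words.

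Consider a member $u$ with $\tau(u)\ge\theta$ and a word of $a$. Say that $u$ \emph{drops} the word if it holds the word at the end of slot $\tau(u)$, but sends it in none of the $R$ slots of Lemma~\ref{lem:deadline}(a). In each of those slots, a word that is held is sent with conditional probability at least $1/(2\ell^3)$. So the word is dropped by $u$ with probability at most $\eta^3$. The probability that some such member drops some word of $a$ is at most $\ell^3\eta^3$.

Suppose that no word is dropped. We claim that if $u\in U_a\cup\{i\}$ and $\tau(u)\ge\theta$, then every word of $a$ held by $u$ at the end of slot $\tau(u)$ is held by $i$ at the end of slot $W$. This is trivial for $u=i$. For a member $u$, the word is sent in some slot $s>\tau(u)$ to a node $j\in U_a\cup\{i\}$ with $\tau(j)\ge s$. That node still holds it at the end of slot $\tau(j)>\tau(u)$. The claim follows by downward induction on the deadline.

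Every $u\in A_a(i)$ has a path to $i$ in $H(\theta)$ inside $U_a\cup\{i\}$, so $\tau(u)\ge\theta$ by Lemma~\ref{lem:deadline}(b). Its words exist by the end of slot $\theta$, and hence they all reach $i$. Summing over $i$, we obtain
\begin{equation}\label{eq:word}
\Pr(\text{some node complains about $a$ in step 4})\le N\Big(\frac{\ell R}{W}+\ell^3\eta^3\Big)\le\frac1{2\ell^3}.
\end{equation}

\emph{Overflows.} By \eqref{eq:node}, \eqref{eq:word} and $|U_a|\le\ell$, a given token is complained about with probability at most $\ell^{-3}\le1/8$. There are at most $N$ nodes and at most $N$ tokens. Each of the two sets collected in step 5 therefore has expected size at most $N\ell^{-3}=q/8$. By Markov's inequality, each call overflows with probability at most $1/8$. The sweep succeeds for $a$ with probability at least $5/8$.
\end{pf}

The weights, the memberships and the set of nodes that start tokens depend neither on the values nor on the choice of centers. Indeed, values are only carried inside words, and a node can index its words by the labels in them when it chooses one. Given the weights, and apart from the rounding of token values, a stage is thus a linear map. Let $P_{ij}\ge0$ be the coefficient of the old vector of node $j$ in the new vector of node $i$.

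\begin{lemma}\label{lem:stage}
With probability at least $1-\Lambda Ne^{-\ell/4}$, the matrix $P$ of a stage satisfies, for all $i$ and $j$,
\begin{equation}\label{eq:P}
P_{ij}\le\frac{\Lambda}{\ell},\qquad 1-4\ell\Lambda N\gamma\le\sum_{i'}P_{i'j}\le1 .
\end{equation}
\end{lemma}

\begin{pf}
Call a token \emph{settled} if, after a sweep and the joins that follow it, all its members have weight exactly $1/\ell$. At such a moment, any non-member with weight above $1/\ell$ is full, and it stays full for the rest of the generation. Later sweeps move no weight of this token and add no member to it. Thus a settled token remains settled.

After a successful sweep, a token either gains a member or is settled. It can gain at most $\ell-1$ members, so it is settled after $\ell$ successful sweeps. By Lemma~\ref{lem:success}, the number of successes in a generation stochastically dominates a binomial variable with parameters $4\ell$ and $1/2$. By \eqref{eq:chernoff}, the token ends its generation unsettled with probability at most $e^{-\ell/4}$. A stage has at most $\Lambda N$ tokens. Suppose from now on that all of them end up settled.

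Consider a generation with $k$ tokens. A node that starts a token in the next generation has weight above $1/\ell$ in a settled token, and is therefore full. There are at most $k\ell$ memberships in total, so there are at most $k/2$ full nodes. The number of tokens thus at least halves in each generation. Since $n<2^\Lambda$, no share is discarded after the last one.

Fix $j$, and let $\varphi_a\ge0$ be the coefficient of the old vector of node $j$ in the value of token $a$. The sum of the $\varphi_a$ over the tokens of a generation is $1$ in the first generation, and by \eqref{eq:inv} it never increases. A generation contributes
\[
\sum_{a:\ w_a(i)\le1/\ell}\varphi_a\,w_a(i)\le\frac1\ell
\]
to $P_{ij}$. This proves the first bound. The update \eqref{eq:sweep} never increases the total weight of a token, and decreases it by at most $N\gamma$. Each generation therefore loses at most $4\ell N\gamma$ of the total coefficient, and passes the rest to new vectors or new tokens. This proves the second bound.
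\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm1}]
Two labels coincide with probability at most $N^2\eta^4\le\eta^2$. Suppose that they are distinct and that \eqref{eq:large} holds. Let $P(1),\ldots,P(K)$ be the matrices of the stages. By Lemma~\ref{lem:stage} and \eqref{eq:large}, they all satisfy \eqref{eq:P}, except with probability
\[
K\Lambda Ne^{-\ell/4}\le N^2e^{-32\Lambda^2}\le\eta^2 .
\]
Condition on such matrices. The losses allowed by \eqref{eq:P} add up, over all stages, to at most
\begin{equation}\label{eq:loss}
4\ell K\Lambda N\gamma\le2\ell^2N\gamma\le N^2\eta^4\le\eta^2 .
\end{equation}

The centers are independent of the matrices. For a stage $k$ and a node $j$, the quantity $\sum_{i\text{ center}}P_{ij}(k)$ is therefore a sum of independent variables in $[0,\Lambda/\ell]$, with mean at least $p/2$. By \eqref{eq:chernoff}, it is at most $p/4$ with probability at most $e^{-p\ell/(16\Lambda)}=e^{-4\Lambda}\le\eta^4$. Hence, except with probability $KN\eta^4\le\eta^2$,
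\begin{equation}\label{eq:absorb}
\sum_{i\text{ center}}P_{ij}(k)\ge\frac p4\qquad\text{for all $j$ and $k$}.
\end{equation}
Also by \eqref{eq:chernoff}, there are at most $2pN$ centers, except with probability $e^{-pN/3}\le\eta^2$. The four exceptional events have total probability at most $4\eta^2\le\varepsilon$, and none involves the inputs. Assume that none occurs. The last call of \Col\ then gives all nodes the same output.

Ignore for the moment the rounding of values. The output is then $\sum_j\omega_j\bx_j$, where $\omega_j\le 1$ is the total coefficient of $\bx_j$ in the accounts. By \eqref{eq:absorb}, the total coefficient of $\bx_j$ outside the accounts shrinks by a factor of at least $1-p/4$ in each stage. At the end it is at most $e^{-Kp/4}\le e^{-4\Lambda}\le\eta^2$. Together with \eqref{eq:loss}, this gives $\omega_j\ge1-2\eta^2$.

At most $K\Lambda N+N\le N^2$ token values and accounts are rounded. Each rounding introduces an error of at most $\gamma$ per coordinate. That error reaches the output through nonnegative coefficients whose total is at most one. Consequently,
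\[
\Big\|\widehat\bs-\sum_j\bx_j\Big\|_\infty\le2N\eta^2+N^2\gamma\le3N\eta^2\le\varepsilon .
\]

It remains to count the resources. A sweep takes $N+W+2(q+1)N=O(\Lambda\ell^{17})$ slots, and there are $4\ell\Lambda K\le2\ell^2$ sweeps. The two calls of $\Col(2pN)$ take $O(pN^2)=O(\Lambda^2\ell^{19})$ slots. The total is $O(B\Lambda^2N^{19/10})$ steps.

In each coordinate, the sum of the absolute values of all shares, vectors and accounts never increases. Every transmitted coordinate is therefore a multiple of $\gamma$ in $[-N,N]$. Weights are multiples of $\gamma$ in $[0,1]$, since $\ell$ is a power of two. Labels, degrees and counts have $O(\Lambda)$ bits. Thus a message has $O(d\Lambda)$ bits. A node stores at most $N\ell^2$ words in a sweep, and Lemma~\ref{lem:correct} gives the bound on computation.
\end{pf}

\section{Proof of Theorem~\ref{thm2}}\label{sec:proof2}

We divide time into epochs. Epoch $k$ consists of the $T=2^k$ steps $t\in[2^k,2^{k+1})$, and it starts from scratch with fresh random bits. In each epoch, the nodes estimate $n$, adopt the largest value of $B$ that they can afford, and call the protocol of Theorem~\ref{thm1}. At time $t$, a node reports the result of the last completed epoch, whose length satisfies $T>t/4$.

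The first $T/4$ steps of the epoch are used for $r=20k+1$ trials of $\lfloor T/(4r)\rfloor$ steps each. In a trial, each node draws $h\in\{0,\ldots,k\}$ with $\Pr(h\ge j)=2^{-j}$ for $0\le j\le k$, and then repeatedly broadcasts the largest number it has seen. Let $\bar h$ be the median of the node's $r$ results, and let $\widehat N=2^{\bar h+3}$.

\begin{lemma}\label{lem:size}
If $\lfloor T/(4r)\rfloor\ge2nB$, then all nodes obtain the same $\widehat N$, and $n\le\widehat N\le64n$ with probability at least $1-T^{-4}$.
\end{lemma}

\begin{pf}
In each trial, every node learns the true maximum. Let $j_0=\lceil\log_2n\rceil$; the hypothesis gives $j_0+3\le k$. The maximum is at least $j_0+3$ with probability at most $n2^{-j_0-3}\le1/8$. It is less than $j_0-3$ with probability at most $\exp(-n2^{3-j_0})\le e^{-4}$. So a trial falls outside $[j_0-3,j_0+2]$ with probability less than $1/6$. By Hoeffding's inequality, the median falls outside this interval with probability at most $e^{-2r/9}\le T^{-4}$. Otherwise $n\le2^{j_0}\le\widehat N\le2^{j_0+5}\le64n$.
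\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm2}]
Let $J=1$ in part (a) and $J=\lceil2\kappa\ln T\rceil$ in part (b). Let $\varepsilon=T^{-5}/\sqrt d$. The epoch makes $J$ calls of the protocol of Theorem~\ref{thm1}, each with an extra coordinate equal to $1$ and each padded to the time bound of that theorem. The calls use the parameters $\widehat N$, $\widehat B$ and $\varepsilon$, where $\widehat B$ is the largest positive integer for which they take at most $T/4$ steps in total.

A node outputs zero if the epoch is too short for this plan or if it cannot carry out an instruction. Since $\widehat N\le8T$ and $\widehat B\le T$, messages have $O(d\log(dT))$ bits in every epoch.

For $C$ large enough, the lower bound on $t$ in either part implies that $T$ is at least a prescribed constant multiple of $JBn^{19/10}\log^2(dT)$. Then Lemma~\ref{lem:size} applies, $J\le T/4$, and $\widehat N\le64n$ implies $\widehat B\ge B$. Let $\mathcal E$ be the event that $n\le\widehat N\le64n$ and that the event of Theorem~\ref{thm1} occurs in all $J$ calls. Then
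\begin{equation}\label{eq:E}
\Pr(\mathcal E^c)\le T^{-4}+J\varepsilon\le2T^{-4}.
\end{equation}
On $\mathcal E$, each call gives all nodes the exact value of $n$ and a common estimate of the average, with Euclidean error at most $T^{-5}$. Since $T>t/4$, this proves (a).

For (b), let $\rho=\Gamma/\mu$, and let $\Pi$ be the projection onto the ball of radius $\rho$ about the origin. Strong convexity gives $\|\bz^*\|\le\|\nabla F(0)\|/\mu\le\rho$. On the ball, every gradient sample has norm at most $2\Gamma+M\rho\le2M\rho$. Set
\[
\beta=1-\frac1\kappa,\qquad b_j=\Big\lceil\frac{T\beta^{J-j}}{4\kappa}\Big\rceil\quad\text{for }j=1,\ldots,J .
\]
Every node starts from $\bz^0=0$. In iteration $j$, it draws $b_j$ samples at $\bz^{j-1}$ and submits their mean, divided by $2M\rho$, to the $j$th call. It multiplies the returned average by $2M\rho$ and takes a projected gradient step with stepsize $1/M$. Sampling takes $\sum_jb_j\le T/4+J\le T/2$ steps, so the whole computation fits in the epoch.

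The starting times of the calls do not depend on the samples, and the event of Theorem~\ref{thm1} does not depend on the inputs. Hence $\mathcal E$ is determined by the random bits of the protocol, which are independent of the randomness of the samples. Condition on bits for which $\mathcal E$ occurs. All nodes then have the same iterates
\[
\bz^j=\Pi\big(\bz^{j-1}-\bg^j/M+\be^j\big),\qquad\|\be^j\|\le2\rho T^{-5},
\]
where $\bg^j$ is the mean of all $nb_j$ samples. Given the past, $\bg^j$ has mean $\nabla F(\bz^{j-1})$ and variance at most $\sigma^2/(nb_j)$.

Let $\bu^j=\bz^{j-1}-\bg^j/M-\bz^*$, so that $\|\bu^j\|\le4\rho$. The projection is nonexpansive and fixes $\bz^*$, so
\[
\|\bz^j-\bz^*\|^2\le\|\bu^j+\be^j\|^2\le\|\bu^j\|^2+20\rho^2T^{-5}.
\]
Since $F$ is $\mu$-strongly convex with an $M$-Lipschitz gradient, the map $\bz\mapsto\bz-\nabla F(\bz)/M$ is $\beta$-Lipschitz, and it fixes $\bz^*$. Writing $\Delta_j$ for the conditional expectation of $\|\bz^j-\bz^*\|^2$, we obtain
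\[
\Delta_j\le\beta^2\Delta_{j-1}+\frac{\sigma^2}{M^2nb_j}+20\rho^2T^{-5}.
\]
Now $\Delta_0\le\rho^2$, $\beta^{2J}\le T^{-4}$, $J\le T/4$, and
\[
\sum_{j=1}^J\frac{\beta^{2(J-j)}}{b_j}\le\frac{4\kappa}{T}\sum_{j=1}^J\beta^{J-j}\le\frac{4\kappa^2}{T}.
\]
Unrolling the recursion gives
\[
\Delta_J\le\frac{4\sigma^2}{\mu^2nT}+6\rho^2T^{-4}.
\]
Outside $\mathcal E$, every output still lies in the ball, so its squared error is at most $4\rho^2$. By \eqref{eq:E}, this adds at most $8\rho^2T^{-4}$ to the expectation. Using $T>t/4$ completes the proof.
\end{pf}

\section{Conclusion}\label{sec:concl}

Synchronous randomized nodes that learn their out-degrees can average over any oblivious $B$-strongly-connected sequence of directed graphs in $\widetilde O(Bn^{19/10})$ steps, with messages of logarithmic length per coordinate. In this model, neither the exponential time of push-sum nor the quadratic time of flooding every input is inherent to the problem. The same exponent bounds the transient of smooth strongly convex optimization with bounded noise on a network of unknown size.

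The result is asymptotic. By \eqref{eq:large}, the sweeps come into play only on extremely large networks, and for this reason we report no simulations. A simpler protocol that gains over flooding at moderate sizes would be valuable.

We do not claim that the exponent $19/10$ is optimal. Our analysis allows for $n$ possible receivers of each of $n$ tokens, and spends a flood of $n$ slots on each failed update. Balancing these costs already gives about $n^{3/2}$ slots for a single sweep, so a nearly linear bound would require a further idea. Finally, Lemma~\ref{lem:success} relies on the independence of the random instant from the graph sequence. Our proof therefore does not extend to graphs that react to the random choices of the nodes, or to deterministic protocols.

\end{document}
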